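# The Capacitated Arc Routing Problem: Ratio 3/2 + ε on Planar Networks in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the undirected Capacitated Arc Routing Problem (CARP) with an unlimited fleet. For every fixed ε > 0, we give a randomized quasi-polynomial time algorithm that, on a planar network, finds feasible routes costing at most 3/2 + ε times the optimum. The loads and the vehicle capacity are arbitrary, and the capacity is never exceeded. The result holds on all networks that exclude a fixed minor, and the algorithm is deterministic on networks of bounded treewidth. No ratio below 3/2 is attainable unless NP has randomized quasi-polynomial time algorithms. When the loads are integers and the capacity is quasi-polynomially bounded, the ratio improves to 1 + ε.

## INTRODUCTION

In the CARP, vehicles of capacity $Q$ leave a depot to service the streets of a network. The quality of a set of routes is usually judged by comparing its cost with a lower bound. Benavent, Campos, Corberán, and Mota [4] derived such bounds from matchings, from successive cutsets, and from dynamic programming over loads. On their instances with many vehicles, a gap of 15–25% remained between the best lower bound and the heuristic solution. It is natural to ask how small a gap can be guaranteed on street networks.

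One limit has been known since Golden and Wong [10]: a ratio below 3/2 is NP-hard to achieve, even on a tree. The known algorithms are far from this limit. On general networks, Jansen [12] obtained the ratio 7/2. It was recently lowered to $2+\ln 2+\varepsilon$ by Zhao and Xiao [18] and to 5/2 by Wang [17]. For arbitrary loads, we know of no better published ratio on planar networks.

More is known for node routing. Becker, Klein, and Schild [2] gave an approximation scheme for planar graphs and bounded capacity. For unit demands, quasi-polynomial schemes are due to Jayaprakash and Salavatipour [13] for bounded treewidth, and to Cohen-Addad, Le, Pilipczuk, and Pilipczuk [6] for graphs excluding a minor. These schemes record loads explicitly, so they do not handle unsplittable loads of arbitrary size. For such loads, Grandoni, Mathieu, and Zhou [11] obtained $2+\varepsilon$ in the Euclidean plane. Mathieu and Zhou [14] obtained $3/2+\varepsilon$ on trees, and asked for the optimal ratio in bounded treewidth and in Euclidean space.

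We show that, in randomized quasi-polynomial time and with an unlimited fleet, the ratio $3/2+\varepsilon$ is attained on all planar networks, and more generally on networks excluding a fixed minor. This yields a bound, LB5, that is at least $2/3-\varepsilon$ times the optimum and is a valid lower bound with high probability. It also answers the question in [14] for quasi-polynomial time. We do not obtain polynomial time.

The main new step is a rounding theorem that holds on every network. At an extra cost of about half the optimum, the load of every route can be made a sum of boundedly many numbers from a list of polynomial length.

Section 1 fixes the notation, and Section 2 collects the earlier results that we use. The rounding theorem is proved in Section 3. Section 4 presents a dynamic program for networks of small treewidth, and Section 5 extends it to planar and minor-free networks. Section 6 compares the guarantees.

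## 1. PROBLEM DEFINITION AND NOTATION

The network $G=(V,E)$ is connected and undirected. It may have loops and parallel edges, and vertex 1 is the depot. Edge $e$ has a rational cost $c_e\ge0$ and an integer load $0\le q_e\le Q$. The edges of positive load are *required*; they form the set $E_R$. Put $m=|E_R|$ and $n=|V|+|E|$.

A *route* is a closed walk through the depot in which some traversals are services, of total load at most $Q$. A solution consists of any number of routes that together service each required edge once. Its cost is the cost of all its traversals. The optimal cost is $z^*$, and we assume $z^*>0$. Servicing costs $c'_e\ge c_e$, as in [4], add the same nonnegative constant to every solution, so our ratios remain valid with them.

Let $s(u,v)$ be the distance between $u$ and $v$. For a required edge $e=uv$, define

$$\rho_e=s(1,u)+c_e+s(v,1),\qquad \pi_e=2q_e\rho_e/Q .$$

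We call $\pi_e$ the *price* of $e$. For a walk $W$, we write $c(W)$ for its cost and $\pi(W)$ for the total price of the edges it services. A route $T$ that services $e$ has $c(T)\ge\rho_e$. Hence

$$\pi(T)\le 2c(T),\qquad \pi(E_R)\le 2z^*. \tag{1}$$

Quasi-polynomial means $2^{(\log n)^{O(1)}}$. Running times omit a factor polynomial in the length of the input. We take $0<\varepsilon\le 1/2$, and $\gamma$ is an accuracy parameter such that $1/\gamma\ge3$ is an integer.

## 2. EXISTING BOUNDS AND TOOLS

The argument of Golden and Wong uses the following tree. The depot is joined to a vertex $v$ by an edge of cost 1. Required edges of cost 0 and total load $2Q$ hang from $v$. Then $z^*=4$ if the loads can be divided into two equal halves, and $z^*\ge6$ otherwise. Thus a ratio below 3/2, or a lower bound always exceeding $2z^*/3$, would decide PARTITION.

Bounds that count vehicles by dividing loads by $Q$, such as LB1 and LB2 in [4] and the capacity constraints in [3], do not reach this limit. If the tree has many loads slightly above $Q/2$, they see only about half of the vehicles needed.

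An *extended solution* consists of routes and one *collector*, which together service each required edge once. The collector is a closed walk through the depot with no capacity limit. The *value* of an extended solution is its total cost plus the price of the edges serviced by the collector. The next lemma is the tour splitting of Altinkemer and Gavish [1]; see [12] for arcs.

**Lemma 1.** An extended solution can be converted in polynomial time into a solution whose cost is at most its value.

*Proof.* Lay out the loads of the collector, in service order, as consecutive half-open intervals. Choose $\theta$ uniformly in $[0,Q)$, and mark the edges whose intervals meet $\theta+Q\mathbb Z$. Edge $e$ is marked with probability $q_e/Q$.

At each marked edge $e$, return to the depot, service $e$ on a route of its own, and resume the walk after $e$. This adds at most $2\rho_e$. All resulting routes are feasible, and the expected addition for $e$ is at most $\pi_e$. There are at most $m+1$ different markings, and we take the best. ■

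We use four further results.

**(F1)** A closed walk $W_0$ through the depot that services all required edges, with $c(W_0)\le2z^*$, can be found in polynomial time [8].

**(F2)** Suppose that $x\in\mathbb R^E_{\ge0}$ has total weight at least 1 on every cutset separating two given terminals. Then some tree containing all terminals costs at most $2\sum_e c_ex_e$ [9].

**(F3)** If $G$ has treewidth at most $w$, a binary tree decomposition of width $O(w)$ and depth $O(\log n)$ can be found in time $2^{O(w)}n^{O(1)}$ [5, 15].

**(F4)** Let $G$ exclude a fixed minor and have positive edge costs. Let $\Delta$ be the ratio of its largest to its smallest nonzero distance. A randomized polynomial-time algorithm constructs a weighted graph $H$ containing $V$, of treewidth polynomial in $1/\gamma$, $\log n$, and $\log\Delta$. For all $u,v\in V$, its distances satisfy $s_H(u,v)\ge s(u,v)$ always, and $\mathbb E[s_H(u,v)]\le(1+\gamma)s(u,v)$ [6].

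## 3. ROUNDING THE LOADS

A route may be exactly full, so its loads cannot be rounded up unless it first gives an edge to the collector. We show that the collector can reach all the necessary edges at about half the optimal cost.

On trees, Mathieu and Zhou [14] also use cells, and they charge an additional subtour to two existing ones. Their proof relies on the unique spine of a subtree. We use instead the cutsets of the augmented graph of an optimal solution, together with a forest defined by the loads.

### 3.1. Cells

List the required edges in the order in which $W_0$ services them. The *stretch* of a run of consecutive edges is the part of $W_0$ from the start of the first to the end of the last. A run starting with $f$ is *short* if its stretch costs at most $\gamma^2\rho_f$.

Let $v$ be the first vertex of the stretch of a short run. Every edge $e$ of the run satisfies $|\rho_e-2s(1,v)|\le2\gamma^2\rho_f$. Consequently,

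$$\rho_f/2\le\rho_e\le2\rho_f . \tag{2}$$

Divide the list greedily into *cells*. Start a cell $C$ with the first unused edge $f$, and put $\rho(C)=\rho_f$. Append the next edge as long as the resulting run is short and has load at most $\gamma^2Q$. Every cell with at least two edges has both properties, and (2) holds in every cell.

**Lemma 2.** $\sum_C\rho(C)\le 9z^*/\gamma^2$.

*Proof.* Let $C$ be a cell other than the last, and let $C^+$ be $C$ together with the next edge. If $C^+$ is not short, its stretch costs more than $\gamma^2\rho(C)$. If it is short, its load exceeds $\gamma^2Q$, and (2) gives $\pi(C^+)\ge\gamma^2\rho(C)$.

Each traversal of $W_0$ and each price is counted at most twice in this way. The last cell has $\rho(C)\le z^*$. By (F1) and (1), the sum is at most $8z^*/\gamma^2+z^*$. ■

Now sort each cell by nonincreasing load. A *block* is a set of edges that are consecutive in a sorted cell. There are at most $m^2$ blocks.

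Let $k=\gamma^{-4}+3/\gamma+1$. For $X\subseteq E$, let $\Lambda(X)$ be the set of numbers not exceeding $Q$ that are sums of at most $k$ terms of the following two kinds:

- $q(I\cap X)$, where $I$ is a block;
- $jq_e/m$, where $e\in E_R$ and $j\in\{0,\dots,m^2\}$.

The set $\Lambda(X)$ has $n^{O(k)}$ elements and can be computed from the instance.

### 3.2. Hubs and Links

Fix an optimal solution in which every route services an edge and all travel between services follows simple shortest paths. It has at most $2m|V|\le n^2/2$ traversals. Its *augmented graph* $G^*$ has one edge for each traversal.

A vertex is a *hub* if it is the depot, or if every cutset separating it from the depot contains at least $1/\gamma$ edges of $G^*$. Cut every route at each of its visits to a hub. The resulting walks are called *links*.

**Lemma 3.** Some tree $Y$ containing all hubs costs at most $2\gamma z^*$. Every vertex that is not a hub lies on fewer than $1/\gamma$ links.

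*Proof.* A cutset separating two hubs separates one of them from the depot. So (F2) applies to $\gamma$ times the vector of edge multiplicities of $G^*$.

If $v$ is not a hub, some set $S$ contains $v$, avoids the depot, and is left by fewer than $1/\gamma$ edges of $G^*$. Such a set contains no hub. Every link through $v$ therefore uses one of these edges. ■

### 3.3. The Rounding Theorem

**Theorem 1.** There exist an extended solution of value at most $(3/2+46\gamma)z^*$, and numbers $q'_e\ge q_e$ for the edges serviced by its routes, with the following properties.

(i) As walks, its routes are routes of the fixed optimal solution. Its collector visits every hub.

(ii) Every route has $q'$-load at most $Q$.

(iii) For every route, every set of its links, and every $X\subseteq E$, the $q'$-load of the edges of $X$ serviced on those links belongs to $\Lambda(X)$.

*Proof.* The following terms refer to the services of the optimal solution. A link $u$ of a route $T$ is *major* if $c(u)+\pi(u)>\gamma c(T)$. By (1), $T$ has at most $3/\gamma$ major links. An edge serviced by $T$ is *cheap* if its link is not major, or if its cell $C$ has $\rho(C)\le\gamma c(T)$.

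To *release* an edge is to transfer its service to the collector. The route still traverses it.

*(a) Each major link releases at most one edge.*

Two distinct links, of the same route or of different routes, are *neighbors* if they service edges of a common cell. Let $t_u(C)$ be the largest load that link $u$ services in $C$. For neighbors $u,u'$, define

$$\mu(u,u')=\max_C\ \min\{t_u(C),\,t_{u'}(C)\},$$

where $C$ ranges over their common cells. Order all pairs of neighbors by $\mu$, breaking ties in a fixed way.

Each major link $u$ that has a neighbor chooses the greatest pair containing it. Let $\mu_u$ be the value of this pair, and let $C_u$ be a cell attaining it. Link $u$ releases its first edge in the sorted order of $C_u$. This edge has load at least $\mu_u$. If $u$ has no neighbor, put $\mu_u=0$ and release nothing.

The chosen pairs form a forest on the links. Indeed, each link chooses at most one pair, so on a cycle every link would have chosen one of its two pairs on that cycle. But the least pair of the cycle can be chosen by neither of its ends.

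Color the forest with two colors. The links of the cheaper color cost at most $z^*/2$ in total, and they include one member of every chosen pair.

Start the collector with $Y$ and one copy of each of these links. The resulting graph is connected, and all its odd vertices lie in $Y$. Adding a subset of the edges of $Y$ makes it even. So far, the collector costs at most $z^*/2+4\gamma z^*$.

Let $e$ be released by a link $u$ of $T$. The collector contains one member of the pair chosen by $u$, so it meets the stretch of $C_u$. It can therefore service $e$ by traversing this stretch twice. The cell $C_u$ has at least two edges. Hence the stretch costs at most $\gamma^2\rho(C_u)\le2\gamma^2\rho_e$, and $\pi_e\le2\gamma^2\rho_e$.

Since $\rho_e\le c(T)$, the value rises by at most $6\gamma^2c(T)$. Over all major links, it rises by at most $18\gamma z^*$.

*(b) Each route releases at most one more edge.*

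If $T$ still services cheap edges, it releases one of largest load, say $a_T$.

If the link $u$ of $a_T$ is not major, the collector travels along $u$ and back, starting from a hub. This adds at most $2c(u)+\pi(u)\le2\gamma c(T)$. Otherwise, $\rho_{a_T}\le2\gamma c(T)$ by (2), and a trip from the depot adds $\rho_{a_T}+\pi_{a_T}\le6\gamma c(T)$. The total is at most $6\gamma z^*$.

*(c) The remaining loads are rounded.*

For an edge $e$ still serviced by $T$, on link $u$, define $q'_e$ as follows.

- If $e$ is cheap, round $q_e$ up to a multiple of $q_{a_T}/m$.
- If $e$ is not cheap and $q_e\le\mu_u$, round $q_e$ up to a multiple of $\mu_u/m$.
- Otherwise, put $q'_e=q_e$ and call $e$ *exact*.

The first rule adds at most $q_{a_T}$ to $T$. The second adds at most $\mu_u$ for each major link $u$. The released loads cover these increases, which proves (ii).

Suppose that $u$ has an exact edge in cell $C$. No other link services an edge of $C$ with load above $\mu_u$, since such a link would form a greater pair with $u$. So $u$ originally serviced all edges of $C$ with load above $\mu_u$. They form an initial segment of the sorted cell, and none of them is cheap. Only the first of them can have been released.

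Thus the exact edges of $u$ in $C$ form a block. Moreover, each cell supplies such a block to at most one link, namely the link that originally serviced its first edge.

*(d) Routes with many blocks are removed.*

Let $n_T$ be the number of these blocks on $T$. Their cells satisfy $\rho(C)>\gamma c(T)$, so Lemma 2 gives

$$\sum_T n_T\,\gamma\,c(T)\le 9z^*/\gamma^2 .$$

The routes with $n_T>\gamma^{-4}$ therefore cost at most $9\gamma z^*$ together. Make these routes part of the collector. By (1), the value rises by at most $18\gamma z^*$.

On a remaining route, the load in (iii) is the sum of at most $\gamma^{-4}$ terms $q(I\cap X)$, one rounded term for each major link, and one rounded term for the cheap edges. Each positive $\mu_u$ is the load of some edge, and each rounded load takes at most $m$ steps of its grid. So every rounded term has the form $jq_e/m$ with $j\le m^2$. This proves (iii).

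Property (i) holds by construction. The value is at most $z^*+z^*/2+(4+18+6+18)\gamma z^*$. ■

**Example.** Take the tree of Section 2 with two full routes and $1/\gamma>4$. The depot is the only hub, and the two routes are the links. If they share no cell, each load is a sum of loads of cells. If they share a cell, each releases one edge, and the collector repeats one of the two routes. Its cost is exactly $z^*/2$.

## 4. A DYNAMIC PROGRAMMING-BASED BOUND

In this section, $G$ has treewidth at most $w\ge1$. By (F3), we can construct a rooted binary tree, of depth at most $h=O(\log n)$ with $h\geq 1$, whose leaves are the edges of $G$. To do so, assign each edge to a bag containing its ends, and hang the edges of each bag from it in a balanced way.

For a node $x$, let $E_x$ be the set of edges below it. Its *boundary* $\partial x$ consists of the depot and the vertices incident with both $E_x$ and $E\setminus E_x$. At a leaf we also include both ends of the edge. By construction, $|\partial x|=O(w)$.

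### 4.1. Plans and Signatures

A *fragment* at $x$ is a collection of walks of $G$ that have their ends in $\partial x$ and service only edges of $E_x$. Its *shape* is the multiset of the unordered pairs of ends of these walks.

A *plan* at $x$ consists of route fragments and one collector fragment, possibly empty. Together they service each required edge of $E_x$ once. Each route fragment has a *declared load*, which belongs to $\Lambda(E_x)$ and is at least its true load. Its *type* is its shape together with its declared load.

The value of a plan is its cost plus the price of the collector's edges. Its *signature* is the multiset of types together with the shape of the collector fragment.

A signature is *admissible* if it involves at most $N=(h+2)n^2$ walks and at most $R$ distinct types. Here $R=O(w^2\gamma^{-1}\log^3n)$, with a constant large enough for (5) below.

Plans at the two children of $x$ are *combined* by the following operations.

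1. Partition their route fragments into groups, allowing empty groups. The two collector fragments form one further group.
2. Add shortest paths between boundary vertices of the children, at most $N$ in total, to the groups.
3. Within each group, concatenate the walks into walks with ends in $\partial x$.
4. Give each new route fragment a declared load in $\Lambda(E_x)$ that is at least the sum of the declared loads in its group.

Whether a given signature at $x$ can be reached, and the least cost of the added paths, depend only on the signatures of the children.

**PROCEDURE Plans**

*Step 1.* At each leaf $e$, and for each admissible signature, find a plan of least value whose walks are single traversals of $e$, if one exists.

*Step 2.* Process the other nodes from the bottom up. For each admissible signature, store a plan of least value among all combinations of plans stored at the children.

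*Step 3.* Take a stored plan of least value at the root and apply Lemma 1.

At the root, all walks are closed at the depot. Each route fragment is therefore a feasible route, and the plan is an extended solution.

For three given signatures, the best combination is found by a shortest path computation that builds the new fragments one at a time. A state records:

- how many child fragments of each type lie in finished groups, and how many lie in the current group;
- how many new fragments of each type are finished;
- the shape of the current group and the number of paths added.

A move takes a child fragment, adds a path, concatenates two walks, or finishes a group. The collector is treated in the same way. There are $N^{O(R+w^2)}$ states.

Let $L=\max_x|\Lambda(E_x)|$. There are $N^{O(w^2)}$ shapes, so the number of admissible signatures and the total running time are both

$$\bigl(N^{w^2}L\bigr)^{O(R)}. \tag{3}$$

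### 4.2. Restricting the Number of Types

The next proof uses the shifting of sorted loads from bin packing [7], which Jayaprakash and Salavatipour [13] adapted to routing. Here the hubs give the collector access to the walks displaced by the shift.

**Theorem 2.** Suppose that an extended solution of value $Z$ and loads $q'\ge q$ satisfy (i)–(iii) for the sets $\Lambda$ used by the procedure. Then the procedure returns a solution of cost at most $Z+40\gamma z^*$.

*Proof.* We may assume that the collector has at most $n^2$ traversals. To see this, keep its services and one visit to each hub, and join these by shortest paths. It suffices to exhibit plans with admissible signatures at all nodes, related by combinations, whose value at the root is at most $Z+40\gamma z^*$.

*(a) The original fragments.*

Cut the routes and the collector at every visit to $\partial x$. Each resulting walk lies inside $E_x$ or outside it. Call those inside *$x$-walks*. At an internal node, each $x$-walk is a concatenation of walks of the two children.

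Join two $x$-walks of a route if they contain traversals of the same link. The classes of the transitive closure of this relation are the *original fragments* at $x$. Each is a union of original fragments of the children. Each also consists of all traversals in $E_x$ of some set of links of one route. By (iii), its $q'$-load $p(F)$ belongs to $\Lambda(E_x)$.

An $x$-walk of a route with hubs at both ends is a union of whole links, so it is a fragment by itself. Call such a fragment *simple*. Every other original fragment contains part of a link through a vertex of $\partial x$ that is not a hub. By Lemma 3, there are at most $|\partial x|/\gamma$ such fragments.

If $F$ has $\ell(F)$ traversals, define its *weight* as

$$\omega(F)=c(F)+\pi(F)+\ell(F)z^*/n^2 .$$

Both $p$ and $\omega$ are additive over the fragments of the children. The original fragments at all nodes of a given depth have total weight at most $4z^*$. Each has weight at least $z^*/n^2$.

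*(b) Shifting.*

Divide $[z^*/n^2,4z^*]$ into $O(h\log n)$ intervals whose endpoints have ratio at most $1+1/h$. At a node other than the root, a *class* consists of the simple fragments with the same pair of ends and with weights in the same interval.

Put $g=h/\gamma$. Consider a class $F_1,\dots,F_t$ with $t\ge g$, sorted by nonincreasing $p$, and let $d=\lfloor t/g\rfloor$.

- The fragments $F_1,\dots,F_d$ are *discarded*.
- For $i>d$, the fragment $F_i$ is the *substitute* of $F_{i-d}$. It receives the declared load $\lambda(F_i)=p(F_j)$, where $j=d\lfloor(i-1)/d\rfloor$.
- The substitute of each of the last $d$ fragments is a shortest path between its ends.

Since $i-d\le j<i$, we have

$$p(F_i)\le\lambda(F_i)\le p(F_{i-d}). \tag{4}$$

Every original fragment outside these classes is its own substitute and has $\lambda=p$. A class uses at most $2g$ declared loads. At a node other than the root, the number of types is therefore

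$$O\bigl(w^2\cdot h\log n\cdot g+w/\gamma\bigr)\le R. \tag{5}$$

At the root, every fragment is a single closed walk at the depot. We give all of them the largest of their loads $p$ as declared load, so there is only one type.

Now rebuild the fragments from the bottom up. At a leaf, put $\hat F=F$. At an internal node, obtain $\hat F$ from $F$ by replacing each of its child fragments with the rebuilt version of that fragment's substitute. A substitute that is a shortest path is inserted as it is.

Substitution preserves shapes. By (4) and additivity, the declared loads of the parts of $\hat F$ sum to at most $p(F)$. By induction, the true load of $\hat F$ is at most $p(F)$.

A fragment and its substitute differ in weight by a factor of at most $1+1/h$, unless the substitute is a path, which has price 0. By induction on the height,

$$\pi(\hat F)\le(1+1/h)^h\,\omega(F)\le3\omega(F). \tag{6}$$

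Every rebuilt fragment below the root is either discarded or used exactly once at the parent. So no service is lost or repeated.

*(c) The plans.*

Call $\hat F$ *live* if it ends up inside a rebuilt fragment of the root. The route fragments of the plan at $x$ are its live rebuilt fragments, with declared loads $\lambda$. The collector fragment contains the walks of the other rebuilt fragments at $x$, and the $x$-walks of the original collector. It also contains the fragments discarded below $x$, which are carried upward as follows.

A discarded fragment is a single walk between hubs $a$ and $b$. At the parent, add a shortest path from $b$ to $a$ to close it at $a$. Keep this closed walk separate while $a$ remains in the boundary. If $a$ is the depot, it stays separate up to the root.

Otherwise, consider the first ancestor whose boundary omits $a$. All edges at $a$ lie below this ancestor, and the original collector visits $a$. Hence some walk of the original collector in one of the two children ends at $a$. Concatenate the closed walk with it.

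These operations are combinations in the sense of Section 4.1. Each adds at most $2n^2\le N$ paths. At any node there are at most $n^2$ walks from the routes, $n^2$ from the original collector, and $hn^2$ from discarded fragments. Together with (5), this shows that all signatures are admissible.

*(d) The value.*

For each discarded fragment $F$ we add two shortest paths. One closes it, and the other fills one of the last places of its class. Each costs at most $c(F)\le\omega(F)$. We also pay the price $\pi(\hat F)$. By (6), the total is at most $5\omega(F)$.

Weights within a class differ by a factor of at most 2, so the discarded fragments carry at most a fraction $2/g$ of the weight of the class. Summing over the $h$ depths, the value rises by at most

$$5\cdot\frac2g\cdot4z^*\cdot h=40\gamma z^*. \qquad ■$$

### 4.3. Networks of Small Treewidth

**Theorem 3.** For the CARP with an unlimited fleet on networks of treewidth at most $w$, deterministic algorithms find

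(a) a solution of cost at most $(3/2+\varepsilon)z^*$ in time $n^{O(w^4\varepsilon^{-5}\log^3n)}$;

(b) a solution of cost at most $(1+\varepsilon)z^*$ in time $(nQ)^{O(w^4\varepsilon^{-1}\log^3n)}$.

*Proof.* Put $1/\gamma=\lceil86/\varepsilon\rceil$. Part (a) follows from Theorems 1 and 2, and from (3) with $L=n^{O(\gamma^{-4})}$.

For (b), run the procedure with $\Lambda(X)=\{0,\dots,Q\}$. Take the optimal routes, put $q'=q$, and let the collector traverse $Y$ twice without servicing anything. This extended solution satisfies (i)–(iii) and has value at most $(1+4\gamma)z^*$. Apply Theorem 2. ■

## 5. PLANAR NETWORKS AND BOUND LB5

The embedding (F4) approximates distances, but it need not keep the ends of a required edge adjacent. Adding the required edges to $H$ directly could destroy its small treewidth. We avoid this by embedding their midpoints as well.

**Theorem 4.** Consider the CARP with an unlimited fleet on networks that exclude a fixed minor, such as planar networks. There are randomized algorithms that always return a feasible solution and, with probability at least 1/2, achieve

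(a) cost at most $(3/2+\varepsilon)z^*$, in time $n^{(\varepsilon^{-1}\log n)^{O(1)}}$;

(b) cost at most $(1+\varepsilon)z^*$, in time $(nQ)^{(\varepsilon^{-1}\log n)^{O(1)}}$.

*Proof.* Let $\gamma$ be a sufficiently small constant multiple of $\varepsilon$, and let $U=c(W_0)$. We have $U>0$ because $z^*>0$.

Any two vertices of $W_0$ are at distance at most $U$. So we may delete the edges costing more than $U$ and keep the component of the depot. Then raise every cost below $\gamma U/n^2$ to that value. An optimal solution has at most $n^2/2$ traversals, so the optimum grows by a factor of at most $1+\gamma$. We work with this instance from now on.

Subdivide each required edge $e=uv$ by a midpoint $y_e$. The graph still excludes a fixed minor, and $\Delta=O(n^3/\gamma)$. Apply (F4) to obtain $H$.

Take shortest paths in $H$ from $y_e$ to $u$ and to $v$. Let $u_e$ and $v_e$ be their first points at distance $c_e/2$ from $y_e$, subdividing edges of $H$ when necessary. Put

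$$\alpha_e=s_H(u_e,u)+s_H(v_e,v)=s_H(y_e,u)+s_H(y_e,v)-c_e .$$

Then $\alpha_e\ge0$ and $\mathbb E[\alpha_e]\le\gamma c_e$.

Form a CARP instance $\hat H$ by adding to $H$, for each $e\in E_R$, a required edge $u_ev_e$ of cost $c_e$ and load $q_e$. No distance changes, since $s_H(u_e,v_e)\le c_e$.

We claim that $\hat H$ has small treewidth. The subdivisions do not raise the treewidth of $H$ unless it is below 2, so start from a tree decomposition of the subdivided graph. Let $P_e$ consist of the vertices that precede $u_e$ and $v_e$ on the two paths. This set is connected and is adjacent to both $u_e$ and $v_e$.

The vertices of $P_e$ are at distance less than $c_e/2$ from $y_e$. For $e\ne f$ we have $s_H(y_e,y_f)\ge(c_e+c_f)/2$. The sets $P_e$ are therefore pairwise disjoint.

Add $u_e$ to every bag that meets $P_e$. The bags containing $u_e$ remain connected, and one of them contains $v_e$. By disjointness, each bag at most doubles in size. So $\hat H$ has treewidth $(\varepsilon^{-1}\log n)^{O(1)}$.

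A route of either network determines a route of the other, with the same sequence of oriented services joined by shortest paths. By the triangle inequality and $s_H\ge s$, transferring a solution from $\hat H$ to $G$ adds at most $\sum_e\alpha_e$.

In the other direction, transferring an optimal solution adds at most

$$D=\sum_e\alpha_e+\sum_{(a,b)}\bigl(s_H(a,b)-s(a,b)\bigr).$$

Here $(a,b)$ ranges over the paths that the solution travels before, between, and after its services. We have $D\ge0$ and $\mathbb E[D]\le\gamma z^*$. Hence $D\le2\gamma z^*$ with probability at least 1/2.

Apply Theorem 3 to $\hat H$, with ratio $r=3/2+\gamma$ for (a) and $r=1+\gamma$ for (b). The resulting solution of $G$ costs at most $r(z^*+D)+D$. When $D\le2\gamma z^*$, this is at most $(r+6\gamma)z^*$. ■

**Bound LB5.** Run the algorithm of Theorem 4(a) independently $t$ times, and let UB be the least cost found. Define

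$$\mathrm{LB5}=\mathrm{UB}/(3/2+\varepsilon).$$

Then $\mathrm{LB5}\ge(2/3-\varepsilon)z^*$ always, and $\mathrm{LB5}\le z^*$ with probability at least $1-2^{-t}$. On networks of bounded treewidth, Theorem 3 gives the same bound with certainty. By the tree of Section 2, the constants 3/2 and 2/3 cannot be improved unless NP has randomized quasi-polynomial time algorithms.

**Corollary.** Unsplittable capacitated vehicle routing with an unlimited fleet has a randomized quasi-polynomial time $(3/2+\varepsilon)$-approximation, for every fixed $\varepsilon>0$, in the following spaces: graphs excluding a fixed minor, and metrics of fixed doubling dimension, including $\mathbb R^d$ for fixed $d$.

*Proof.* Represent each customer by a required loop of cost 0. The first case is then Theorem 4(a).

For the second, let $n$ be the number of points, and let $U\le2z^*$ be the cost of a tour through all of them. Choose a maximal subset that contains the depot and has pairwise distances at least $\gamma U/n$. Moving each customer to the nearest point of this subset changes the cost of any solution by at most $2\gamma U$. Afterward, $\Delta\le n/\gamma$.

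For fixed doubling dimension, Talwar [16] gives a randomized embedding with the distance guarantees of (F4) and treewidth $(\gamma^{-1}\log\Delta)^{O(1)}$. Attach the loops to the resulting graph and apply Theorem 3(a). Markov's inequality completes the proof as above. ■

## 6. COMPARISON OF THE GUARANTEES

Table I lists the guarantees for unsplittable loads and an unlimited fleet.

**TABLE I.** Approximation ratios, for fixed ε.

| Networks | Ratio | Time | Source |
|---|---|---|---|
| General | 5/2 | polynomial | [17] |
| Euclidean plane (node routing) | 2 + ε | polynomial | [11] |
| Trees (node routing) | 3/2 + ε | polynomial | [14] |
| Bounded treewidth | 3/2 + ε | quasi-polynomial | Theorem 3(a) |
| Planar or fixed excluded minor | 3/2 + ε | randomized quasi-polynomial | Theorem 4(a) |
| The same, with quasi-polynomial $Q$ | 1 + ε | randomized quasi-polynomial | Theorem 4(b) |

The last row is the arc routing counterpart of the schemes in [6, 13]. Together, the last two rows show that on planar networks the obstacle to quasi-polynomial approximation lies in the size of the numbers, and that it costs no more than the factor found by Golden and Wong.

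The procedure is not a practical method, and we report no computational experiments. The collector uses additional vehicles, so the results do not cover the fixed fleet assumed by LB3 and LB4 in [4]. Our proof also does not decide whether the ratio $3/2+\varepsilon$ can be reached on planar networks in polynomial time.

## REFERENCES

[1] K. Altinkemer and B. Gavish, Heuristics for unequal weight delivery problems with a fixed error guarantee. *Operations Res. Lett.* **6** (1987) 149–158.

[2] A. Becker, P. N. Klein, and A. Schild, A PTAS for bounded-capacity vehicle routing in planar graphs. arXiv:1901.07032 (2019).

[3] J. M. Belenguer and E. Benavent, A cutting plane algorithm for the capacitated arc routing problem. *Comput. Operations Res.* **30** (2003) 705–728.

[4] E. Benavent, V. Campos, A. Corberán, and E. Mota, The capacitated arc routing problem: Lower bounds. *Networks* **22** (1992) 669–690.

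[5] H. L. Bodlaender and T. Hagerup, Parallel algorithms with optimal speedup for bounded treewidth. *SIAM J. Comput.* **27** (1998) 1725–1746.

[6] V. Cohen-Addad, H. Le, M. Pilipczuk, and M. Pilipczuk, Planar and minor-free metrics embed into metrics of polylogarithmic treewidth with expected multiplicative distortion arbitrarily close to 1. *Proc. FOCS* (2023).

[7] W. Fernandez de la Vega and G. S. Lueker, Bin packing can be solved within 1 + ε in linear time. *Combinatorica* **1** (1981) 349–355.

[8] G. N. Frederickson, Approximation algorithms for some postman problems. *J. ACM* **26** (1979) 538–554.

[9] M. X. Goemans and D. P. Williamson, A general approximation technique for constrained forest problems. *SIAM J. Comput.* **24** (1995) 296–317.

[10] B. L. Golden and R. T. Wong, Capacitated arc routing problems. *Networks* **11** (1981) 305–315.

[11] F. Grandoni, C. Mathieu, and H. Zhou, Unsplittable Euclidean capacitated vehicle routing: A (2 + ε)-approximation algorithm. *Proc. ITCS* (2023).

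[12] K. Jansen, Bounds for the general capacitated routing problem. *Networks* **23** (1993) 165–173.

[13] A. Jayaprakash and M. R. Salavatipour, Approximation schemes for capacitated vehicle routing on graphs of bounded treewidth, bounded doubling, or highway dimension. *ACM Trans. Algorithms* **19** (2023).

[14] C. Mathieu and H. Zhou, A tight (1.5 + ε)-approximation for unsplittable capacitated vehicle routing on trees. *Proc. ICALP* (2023); arXiv:2202.05691.

[15] N. Robertson and P. D. Seymour, Graph minors XIII: The disjoint paths problem. *J. Combin. Theory Ser. B* **63** (1995) 65–110.

[16] K. Talwar, Bypassing the embedding: Algorithms for low dimensional metrics. *Proc. STOC* (2004) 281–290.

[17] Z. Wang, Improved approximation for unsplittable capacitated vehicle routing using quota trees. arXiv:2610.28501 (2026).

[18] J. Zhao and M. Xiao, Tight approximations for fixed-order vehicle routing with stochastic demands. arXiv:2610.16802 (2026).
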